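# Softwalk: Optimally Competitive Heuristic-Guided Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy models of sequential behavior require the softmin of all path costs in a large graph. The Softstar algorithm approximates this quantity by heuristic search. Its completeness theorem asserts convergence under a monotonic heuristic, but gives no bound on the work. We replace convergence by a comparison with every other search algorithm on every individual graph. For $0<\varepsilon<\varepsilon'\le 1/4$ and $\Delta=\varepsilon'-\varepsilon$, our randomized algorithm, *Softwalk*, reaches relative error $\varepsilon'$ with $O(\rho)$ times as many expansions as the best algorithm that has error $\varepsilon$, where

$$\rho=1+\frac{\varepsilon}{\Delta}\Big(\frac1{\varepsilon'}+\log\frac1\Delta\Big).$$

The competitor may be randomized, may err with probability $1/3$, and may be designed for the graph at hand. We prove a matching lower bound for every pair of tolerances.

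## 1 Introduction

Maximum entropy inverse optimal control (IOC) gives each plan a probability that decreases exponentially with its cost [16]. Evaluating this probability requires a sum over all plans. Monfort, Lake, Ziebart, Lucey and Tenenbaum [14] introduced Softstar, an analogue of A* that bounds the sum from both sides. Their completeness theorem [14, Theorem 5] asserts that, with a monotonic heuristic and finite softmin distances, the bounds eventually meet any tolerance. A much stronger property is known for A*: up to tie-breaking, no correct algorithm with the same monotonic heuristic expands fewer states [5]. We ask how much of this optimal efficiency survives when min is replaced by softmin.

Partial exploration of Markov chains gives deterministic error bounds from a set of states called a core [9], and finding a smallest core is NP-hard [2]. Other methods combine heuristic bounds with sampling [8, 13, 11, 10]. Sampling can be exponentially cheaper than any deterministic certificate, so a theory of optimal efficiency should admit such methods as competitors. Optimal Monte Carlo stopping rules [4] minimize the number of samples. They do not minimize expansions, since sampled paths share states and a single path can be arbitrarily long.

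The closest result we know is that of Bertram, Jensen, Thorup, Wang and Yan [3]. They estimate single-pair personalized PageRank within a polylogarithmic factor of the best randomized algorithm on each graph, when the number of vertices is unknown. Their walks have uniform transitions and a constant stopping probability, and their relative error is constant. We allow arbitrary weights and horizons, lose no factor that depends on the graph, and determine the dependence on accuracy. They allow backward queries and bound running time, whereas we count forward expansions, so neither result contains the other.

We present Softwalk and show that its competitive ratio is $O(\rho)$ (Theorem 1). We then show that every algorithm has ratio $\Omega(\rho)$ (Theorem 2). Unlike Softstar, Softwalk has a probability of error. No finite ratio is possible without this, and none is possible without monotonicity (Section 4).

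## 2 Background

### 2.1 State-space graphs and heuristic-guided search

An *instance* $I$ consists of a countable directed graph with finite out-degrees, real edge costs, and a real-valued heuristic $\hat h_{\rm soft}$. Cycles are allowed. There is a start state $s_1$ and a reachable goal $s_T\ne s_1$. The goal has no outgoing edges, and $\hat h_{\rm soft}(s_T)=0$. We write

$$w(u,v)=e^{-\mathrm{cost}(u,v)},\qquad U(u)=e^{-\hat h_{\rm soft}(u)}.$$

**Definition 1** *An instance is monotonic if $\sum_v w(u,v)U(v)\le U(u)$ for every $u\neq s_T$.*

Equivalently, $\hat h_{\rm soft}(u)\le\operatorname{softmin}_v\{\mathrm{cost}(u,v)+\hat h_{\rm soft}(v)\}$, where $\operatorname{softmin}_v y_v=-\log\sum_v e^{-y_v}$. Definition 1 of [14] is printed with the opposite inequality. The direction used here ensures that an expansion never loosens the bound, which is the purpose stated there. Instances are monotonic unless we say otherwise.

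A search algorithm initially knows $s_1$, $s_T$ and $U(s_1)$. *Expanding* a known non-goal state reveals its successors, the edge weights, and the successors' heuristic values. We let $\mathrm{work}(\mathrm{ALG},I)$ be the expected number of expansions, counting an execution that does not halt as infinite. Computation between expansions is not charged.

### 2.2 Predictive inverse optimal control

The weight of a path is the product of its edge weights. The predictive IOC distribution divides this weight by

$$Z=e^{-d_{\rm soft}(s_T)}=\sum_{\text{paths }s_1\to s_T}e^{-\mathrm{cost}(\text{path})}.$$

**Definition 2** *An $\varepsilon$-estimator is a possibly randomized search algorithm that, on every instance, has probability at most $1/3$ of halting with an output outside $[(1-\varepsilon)Z,\,Z]$. We let $\mathrm{OPT}_\varepsilon(I)$ be the infimum of $\mathrm{work}(\mathrm{ALG},I)$ over all $\varepsilon$-estimators.*

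A correct output locates $d_{\rm soft}(s_T)$ in an interval of length $-\log(1-\varepsilon)$. Two-sided relative guarantees take this form after rescaling. Softstar, stopped once its error bound [14, Theorem 3] meets the tolerance, is an $\varepsilon$-estimator. The infimum also includes algorithms that store a copy of $I$ and only spot-check their input against it.

## 3 Approach

Throughout, we fix $0<\varepsilon<\varepsilon'\le1/4$ and put

$$\Delta=\varepsilon'-\varepsilon,\qquad L=\lceil\log_2(1/\Delta)\rceil\ge3,\qquad \rho=1+\frac{\varepsilon}{\Delta}\Big(\frac1{\varepsilon'}+\log\frac1\Delta\Big).$$

All implied constants are absolute. Proofs are in Appendix A.

### 3.1 Inference as a killed random walk

A *walk* starts at $s_1$ and stops if it reaches the goal. From any other state $u$, it moves to $v$ with probability $w(u,v)U(v)/U(u)$ and is killed with the remaining probability. This is the usual proposal for rejection sampling with nested bounds [8, 10]. The walk *succeeds* if it reaches the goal and *fails* otherwise. The heuristic values telescope along a path, so the success probability is

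$$p=Z/U(s_1)>0.$$

The same argument started at $u$ shows that the total weight of paths from $u$ to the goal is at most $U(u)$. That is, the heuristic is admissible.

We write $X$ both for a walk and for the set of non-goal states it visits. For a set $B$ of non-goal states, define

$$b(B)=\Pr[X\cap B\neq\emptyset],\qquad g(B)=\Pr[X\text{ succeeds},\ X\cap B=\emptyset],\qquad \beta(B)=\frac{b(B)}{b(B)+g(B)}.$$

Then $g(B)\le p\le g(B)+b(B)$. Thus $\beta(B)$ is the relative uncertainty left when exactly the states of $B$ are unexpanded.

Walks are sampled lazily. Inside a finite set of expanded states, a walk almost surely ends, leaves the set, or enters a state from which neither the goal nor an exit is reachable. In the last case it is known to fail without leaving the set. Cycles therefore do not obstruct the simulation.

### 3.2 Challenges and efficiency desiderata

A competitor that knows the graph can ignore an expensive region of relative weight almost $\varepsilon$ and spot-check the rest. Our algorithm cannot recognize that region in advance. It must therefore:

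1. *Pay only once for states shared by many walks;*
2. *Abandon most long walks without invalidating its bounds;*
3. *Try unboundedly many budgets without accumulating error probability.*

A plain union bound for the third requirement would introduce a factor that grows with the instance.

### 3.3 Regimes of accuracy

The ratio $\rho$ has three representative regimes:

1. *If $\varepsilon\le\varepsilon'^2$, then $\rho=\Theta(1)$.*
2. *If $\varepsilon=\varepsilon'/2$, then $\rho=\Theta(1/\varepsilon')$.*
3. *If $\varepsilon'$ is fixed and $\Delta\to0$, then $\rho$ grows as $\Delta^{-1}\log\Delta^{-1}$.*

The second reflects the difference between estimating an average and checking its terms against a stored copy. The logarithm in the third arises when relevant paths occur at many length scales.

### 3.4 Structure forced by an efficient competitor

Fix an $\varepsilon$-estimator with finite work $k$ on $I$. Let $x_v$ be the probability that it expands $v$, and write $x(B)=\sum_{v\in B}x_v$. Then $\sum_vx_v\le k$. Our first lemma adapts the standard argument for randomized certificates [1, 7].

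**Lemma 1** *If $x(B)<1/3$, then $\beta(B)\le\varepsilon$. In particular, $k\ge1/3$.*

This condition concerns all sets $B$ at once. The next lemma converts it into bounds on the lengths of walks.

**Lemma 2** *There are a set $K$ of at most $6k$ states, sets $B\subseteq B'$, and a number $\sigma=2^i\Delta\le\varepsilon'$ with integer $i\ge0$, such that*

$$\beta(B)\le\varepsilon'-\sigma,\qquad b(B')\le2\varepsilon p,\qquad b(B')-b(B)\le4\sigma p, \tag{1}$$

$$\mathbb E\big[|X\setminus K|;\ X\cap B=\emptyset\big]\le96L\sigma pk, \tag{2}$$

$$\mathbb E\big[|X\setminus K|;\ X\cap B'=\emptyset\big]\le48\min(\sigma,\varepsilon)\,pk. \tag{3}$$

Ignoring the walks that visit $B$ leaves slack $\sigma$ for statistical error. Walks that avoid $B'$ have few states outside the shared set $K$. The remaining walks are rare and satisfy a weaker bound. These sets appear only in the analysis.

### 3.5 Softwalk: Pilot exploration and discounted random truncation

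Softwalk is assembled from *trials*. A trial has a guess $\sigma\in[\Delta,\varepsilon']$ for the slack and an integer confidence parameter $A\ge2$. It first obtains a crude estimate of $p$ from *episodes*, each of which draws walks until one succeeds. Pilot walks then uncover commonly used states.

The main walks are abandoned at random and the survivors are reweighted, as in multilevel and randomized truncation estimators [6, 15]. We also discount each walk. The resulting bias widens the estimated interval enough to cover the added variance. At budget $t$, a walk with $j$ states outside the pilot set has discount

$$F_t(j)=\min\big\{1,\ Lj/t,\ \sqrt{j/t}\,\big\},\qquad F_t(\infty)=1.$$

**Algorithm 1** Trial$(\sigma,A)$

1. Start $A$ independent episodes. In each round, advance every episode by one state that it has not visited before. When the first episode ends, having used $G$ walks, set $\hat p=1/(A^2G)$.
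2. Set $\mu=\sigma\hat p/16$, $N=\lceil A^5\hat p/\mu^2\rceil$ and $m=\mu N$. Draw independently $\lceil1/\mu\rceil$ pilot walks, $N$ main walks $X_i$, and $N$ uniform variables $\xi_i\in[0,1]$. These are reused at every stage.
3. For stages $t=L,2L,4L,\dots$:
   - Expand the first $t$ distinct non-goal states of each pilot walk. Let $S_t$ be their union.
   - For each main walk, evaluate $W_{i,t}$, where
   $$\phi_{i,t}=F_t(|X_i\setminus S_t|),\quad q_{i,t}=\min\Big\{1,\frac A{m\phi_{i,t}}\Big\},\quad W_{i,t}=\frac{1-\phi_{i,t}}{q_{i,t}}\,\mathbf 1[\xi_i\le q_{i,t}].$$
   - Set
   $$\mathrm{lo}_t=\sum_{X_i\text{ succeeds}}W_{i,t}-2m,\qquad \mathrm{hi}_t=N-\sum_{X_i\text{ fails}}W_{i,t}+2m.$$
   - If $\mathrm{lo}_t\ge(1-\varepsilon')\mathrm{hi}_t$, return $U(s_1)\,\mathrm{lo}_t/N$.

Here $q_{i,t}=1$ when $\phi_{i,t}=0$. To evaluate $W_{i,t}$, follow $X_i$. Just before expanding its $j$th distinct state outside $S_t$, abandon it if $F_t(j)=1$ or $\xi_imF_t(j)>A$. An abandoned walk has $W_{i,t}=0$, so its outcome is not needed. A trial stores its expansions and never repeats one.

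A *step* of a trial is an expansion or the completion of a stage. Softwalk interleaves independent trials indexed by integers $i\ge0$ and $j\ge1$ with $2^i\Delta\le\varepsilon'$, in the manner of universal schedules [12]. Trial $(i,j)$ uses

$$\sigma=2^i\Delta,\qquad A=A_{ij}=A_0(i+1)^22^j,$$

where $A_0$ is a sufficiently large absolute integer. It takes its $r$th step at time $rA_{ij}$. Softwalk returns the first output produced.

### 3.6 Optimal efficiency guarantee

The following two lemmas hold with an absolute constant $C$.

**Lemma 3** *On every instance, Trial$(\sigma,A)$ returns a value outside $[(1-\varepsilon')Z,Z]$ with probability at most $C/A$.*

**Lemma 4** *For $k$ and $\sigma$ as in Lemma 2, with probability at least $1-C/A$, Trial$(\sigma,A)$ returns within $A^{10}k\rho_\sigma$ steps, where*

$$\rho_\sigma=1+\frac{\min(\sigma,\varepsilon)}{\sigma^2}+\frac{\varepsilon L}{\sigma}.$$

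Together they give our main result.

**Theorem 1** *Softwalk, given only $\varepsilon$ and $\varepsilon'$, is an $\varepsilon'$-estimator. On every monotonic instance $I$,*

$$\mathrm{work}(\mathrm{Softwalk},I)=O(\rho)\cdot\mathrm{OPT}_\varepsilon(I).$$

No bound on entropy, path length or graph size is assumed. Softwalk halts almost surely on every finite graph, because exhaustive search is a competitor. If Softstar certifies tolerance $\varepsilon$ after $n$ expansions, Softwalk needs $O(\rho n)$ in expectation. Taking the median of $O(\log(1/\delta))$ independent executions lowers the error probability to $\delta$.

The ratio in Theorem 1 is the best possible up to a constant.

**Theorem 2** *There is an absolute $c>0$ such that, for all $0<\varepsilon<\varepsilon'\le1/4$ and every $\varepsilon'$-estimator $\mathrm{ALG}$, some finite acyclic monotonic instance $I$ with $\hat h_{\rm soft}\equiv0$ satisfies*

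$$\mathrm{work}(\mathrm{ALG},I)\ge c\,\rho\cdot\mathrm{OPT}_\varepsilon(I).$$

Since $\mathrm{OPT}_{\varepsilon'}\le\mathrm{OPT}_\varepsilon$, letting $\varepsilon\uparrow\varepsilon'$ shows that no finite ratio is possible at equal tolerances.

## 4 Analytical Comparisons

We report no experiments. Two examples show that the randomization and the hypothesis in Theorem 1 are both needed.

### 4.1 Comparison with error-free search

**Proposition 1** *For every $n\ge1$ there is a monotonic instance on which every $\varepsilon'$-estimator with error probability zero needs at least $(1-\varepsilon')2^n$ expansions. On the same instance, Softwalk with $\varepsilon=\varepsilon'/2$ has work $O(n/\varepsilon'^2)$.*

Hence no change to Softstar's expansion order can give it the guarantee of Theorem 1. If deterministic bounds are also wanted, the two algorithms can be alternated at twice the cost.

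### 4.2 Non-monotonic heuristics

**Proposition 2** *Suppose that instances need only be admissible, and that Definition 2 refers to this larger class. For every $\varepsilon'$-estimator and every $n$, there is an instance with $\mathrm{OPT}_\varepsilon\le n+1$ on which the estimator has work at least $2^n/36$.*

## 5 Conclusions

We determined, up to an absolute constant, how closely a single heuristic-guided algorithm for softmin inference can match the best algorithm for each graph. The answer depends only on the two tolerances. The result concerns expansions: Softwalk simulates at least on the order of $1/p$ walks, and its constants are large. Attaining the same ratio with little computation between expansions is not addressed here.

## A Proofs

### Proof 1 (of Lemma 1)

For $0<\gamma\le1$, form $I_\gamma$ by replacing the outgoing edges of each $v\in B$ with one edge to the goal, of weight $\gamma U(v)$. This instance is monotonic. Its total path weight is $U(s_1)(g(B)+\gamma b(B))>0$.

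With probability greater than $2/3$, the estimator halts on $I$ without expanding a state of $B$. With the same random choices, such an execution is identical on $I_\gamma$ and $I_1$. The error probability on each of these is at most $1/3$, so some output is correct for both. Hence

$$(1-\varepsilon)(g(B)+b(B))\le g(B)+\gamma b(B).$$

Letting $\gamma\to0$ gives $\beta(B)\le\varepsilon$. Finally, $\beta(\{s_1\})=1$, so $x_{s_1}\ge1/3$. ∎

### Proof 2 (of Lemma 2)

As a set grows, $b$ increases and $g$ decreases, so $\beta$ increases. Also $b/g=\beta/(1-\beta)$. For $D\subseteq D'$ with $\beta(D')\le1/4$, it follows that

$$b(D')-b(D)\le g(D)\Big(\frac{b(D')}{g(D')}-\frac{b(D)}{g(D)}\Big)\le2p\big(\beta(D')-\beta(D)\big). \tag{4}$$

Let $K=\{v:x_v\ge1/6\}$. Then $|K|\le6k$.

*An extension step.* Suppose $c>0$ and $x(D)+c\le1/6$. Put $\lambda=2p(\varepsilon-\beta(D))/c$, which is nonnegative by Lemma 1. We construct $D^+\supseteq D$ with

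$$x(D^+\setminus D)\le c,\qquad \mathbb E\big[|X\setminus K|;\ X\cap D^+=\emptyset\big]\le\lambda k. \tag{5}$$

We use a standard threshold greedy pass. Start from $D'=D$ and enumerate the non-goal states outside $K\cup D$. Add $v$ to $D'$ if

$$b(D'\cup\{v\})-b(D')=\Pr[v\in X,\ X\cap D'=\emptyset]>\lambda x_v.$$

Suppose $x(D'\setminus D)\le c$ before an addition. Afterwards $x(D')<1/3$, so Lemma 1 and (4) give

$$\lambda\,x(D'\setminus D)<b(D')-b(D)\le\lambda c.$$

Thus $x(D'\setminus D)\le c$ is preserved. Let $D^+$ be the union of the sets produced. Every $v\notin K$ satisfies $\Pr[v\in X,\ X\cap D^+=\emptyset]\le\lambda x_v$, because either $v\in D^+$ or $v$ was rejected against a subset of $D^+$. Summing over $v$ proves (5).

*Choosing the sets.* Let $D_0=\emptyset$ and apply the extension step $L$ times with $c=1/(12L)$, obtaining $D_1,\dots,D_L$. Each has $x(D_r)\le1/12$. By Lemma 1, the numbers $\tau_r=\varepsilon'-\beta(D_r)$ lie in $[\Delta,\varepsilon']$. Since $2^{-L}\varepsilon'<\Delta$, some $r<L$ has $\tau_{r+1}\ge\tau_r/2$.

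Set $B=D_{r+1}$ and choose $\sigma=2^i\Delta$ with $\sigma\le\tau_{r+1}<2\sigma$. The step that produced $B$ had $\lambda\le24Lp\tau_r\le96Lp\sigma$, which gives (2).

Extend $B$ once more, with $c=1/12$, to obtain $B'$. Here $\lambda=24p(\varepsilon-\beta(B))\le48p\min(\sigma,\varepsilon)$, which gives (3).

The first bound in (1) holds by the choice of $\sigma$. Since $x(B')\le1/6$, we have $\beta(B')\le\varepsilon$. The other two bounds follow from (4), applied to $\emptyset\subseteq B'$ and to $B\subseteq B'$. ∎

### Proof 3 (of Lemma 3)

Regard all walks as drawn in full at the start, so that the quantities of every stage are defined even if the trial stops earlier.

*The crude estimate.* In each episode, the index of the first success is geometric with mean $1/p$. It is below $1/(A^2p)$ with probability at most $A^{-2}$, and above $A^2/p$ with probability at most $A^{-2}$. So, except with probability $2/A$, any value produced by line 1 satisfies

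$$p/A^4\le\hat p\le p. \tag{6}$$

Condition on such a value. The definitions give

$$\frac{Np}{m^2}\le\frac1A,\qquad m\le\frac{\sigma pN}{16},\qquad A\le m\le\frac{17A^5}{\sigma},\qquad Np\le\frac{257A^9}{\sigma^2},\qquad \frac p\mu\le\frac{16A^4}\sigma. \tag{7}$$

Let $Y$ be the number of successful main walks. By Chebyshev's inequality, $|Y-Np|\le m$ except with probability $1/A$.

*Variance is bounded by progress.* Now condition on all pilot and main walks, leaving only the $\xi_i$ random. For fixed $t$, the $W_{i,t}$ are independent, with

$$\mathbb EW_{i,t}=1-\phi_{i,t},\qquad \operatorname{Var}W_{i,t}=(1-\phi_{i,t})^2(q_{i,t}^{-1}-1)\le\frac mA\phi_{i,t}(1-\phi_{i,t}).$$

Let $\Phi_t^+$ and $\Phi_t^-$ be the sums of $\phi_{i,t}$ over successful and failing walks, respectively. Put $\kappa=1-\varepsilon'\ge3/4$. Then

$$\mathbb E\,\mathrm{lo}_t=Y-\Phi_t^+-2m,\qquad \mathbb E\,\mathrm{hi}_t=Y+\Phi_t^-+2m.$$

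Stage $t$ accepts when $\mathrm{lo}_t-\kappa\,\mathrm{hi}_t\ge0$. This statistic has mean

$$\theta_t=\varepsilon'Y-\Phi_t^+-\kappa\Phi_t^--2m(1+\kappa), \tag{8}$$

and its variance is at most $V_t=\operatorname{Var}\mathrm{lo}_t+\operatorname{Var}\mathrm{hi}_t$.

Since $S_t\subseteq S_{2t}$, either $\phi_{i,t}=1$ or $\phi_{i,2t}\le\phi_{i,t}/\sqrt2$. In both cases, $\phi_{i,t}(1-\phi_{i,t})$ and $\phi_{i,2t}(1-\phi_{i,2t})$ are at most $4(\phi_{i,t}-\phi_{i,2t})$. Therefore $\theta_t$ is nondecreasing, and

$$\max(V_t,V_{2t})\le\frac{6m}A(\theta_{2t}-\theta_t). \tag{9}$$

Let $t^*$ be the first stage with $\theta_t\ge m$, or $\infty$ if there is none. It is determined by the walks. If $t^*<\infty$, then Chebyshev's inequality and (9) give

$$\Pr[\text{stage }2t^*\text{ does not accept}]\le\frac{V_{2t^*}}{\theta_{2t^*}^2}\le\frac6A. \tag{10}$$

*Summing the errors.* Assume now that $|Y-Np|\le m$. Call stage $t$ *wrong* if $\mathrm{lo}_t>Np$ or $\mathrm{hi}_t<Np$. An accepting stage that is not wrong returns a value in $[\kappa Z,Z]$. For any one stage,

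$$\Pr[t\text{ is wrong}]\le\frac mA\Big(\frac{\Phi_t^+}{(\Phi_t^++m)^2}+\frac{\Phi_t^-}{(\Phi_t^-+m)^2}\Big)\le\frac1{2A}. \tag{11}$$

Put $\Gamma_t=2m-\theta_t$, and consider a stage with $2t<t^*$. Then $\Gamma_t\ge\Gamma_{2t}>m$. Let $e_t$ be the larger of the absolute deviations of $\mathrm{lo}_t$ and $\mathrm{hi}_t$ from their means. A wrong stage has $e_t>m$, and an accepting stage has $2e_t\ge-\theta_t$. If both occur, then $4e_t>\Gamma_t$. By (9),

$$\Pr[t\text{ accepts and is wrong}]\le\frac{16V_t}{\Gamma_t^2}\le\frac{96m}A\cdot\frac{\Gamma_t-\Gamma_{2t}}{\Gamma_t^2}\le\frac{96m}A\Big(\frac1{\Gamma_{2t}}-\frac1{\Gamma_t}\Big).$$

These bounds telescope to at most $96/A$, even if $t^*=\infty$.

If $t^*<\infty$, at most three further stages occur up to and including $2t^*$. By (11) they contribute at most $3/(2A)$. By (10), later stages are reached with probability at most $6/A$. Including the two exceptional events at the start, the total error probability is less than $110/A$. ∎

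### Proof 4 (of Lemma 4)

Take $K,B,B'$ from Lemma 2.

*Line 1.* By Wald's identity and (1), the expected number of walks in an episode that visit $B'$ is at most $2\varepsilon\le1/2$. By Wald's identity and (3), its other walks visit at most $12k$ states outside $K$ in expectation. So, with probability at least $1/4$, the episode visits at most $6k+48k$ non-goal states. Line 1 therefore ends within $O(Ak)$ expansions, except with probability $(3/4)^A$. From now on, condition on an outcome of line 1 that satisfies (6).

*The stopping stage.* Let $t$ be the first stage that is at least $A^2Lk$. Since $A^2k\ge1$ and $A^2L\ge12$, we have $12k\le t\le2A^2Lk$. We show that $\theta_t\ge m$ with probability $1-O(1/A)$.

Call a walk *short* if $|X|\le t$. For $D\in\{B,B'\}$, let $\pi_v$ be the probability that a walk is short, avoids $D$, and visits $v$. If a pilot walk has these properties, then $v\in S_t$. With $n_0=\lceil1/\mu\rceil$, a main walk therefore satisfies

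$$\mathbb E\big[|X\setminus S_t|;\ X\text{ short},\ X\cap D=\emptyset\big]\le\sum_v\pi_v(1-\pi_v)^{n_0}\le|K|\mu+\sum_{v\notin K}\pi_v.$$

By (2) and (3), this is at most $97L\sigma pk$ for $D=B$, and at most $49\sigma pk$ for $D=B'$.

We bound $\mathbb E[\phi_{i,t};\,X_i\cap B=\emptyset]$ by dividing the walks that avoid $B$ into three classes.

- Walks that are not short have $|X\setminus K|>t/2$. By (2) they contribute at most $192L\sigma pk/t$.
- For short walks that avoid $B'$, use $F_t(j)\le Lj/t$. They contribute at most $49L\sigma pk/t$.
- For short walks that visit $B'$, use $F_t(j)\le\sqrt{j/t}\le1/A+Aj/t$. By (1) they contribute at most $4\sigma p/A+97AL\sigma pk/t$.

The sum is $O(\sigma p/A)$. By Markov's inequality, with probability $1-O(1/A)$,

$$\sum_{i:\,X_i\cap B=\emptyset}\phi_{i,t}\le\sigma pN/2. \tag{12}$$

Let $\zeta_i$ equal $-\kappa$ if $X_i$ visits $B$, equal $\varepsilon'$ if $X_i$ succeeds while avoiding $B$, and equal $0$ otherwise. By (1),

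$$\mathbb E\zeta_i=(g(B)+b(B))(\varepsilon'-\beta(B))\ge\sigma p,\qquad \mathbb E\zeta_i^2\le2p.$$

By (7) and Chebyshev's inequality, $\sum_i\zeta_i\ge\sigma pN-m$ except with probability $2/A$. Each walk that visits $B$ contributes at least $-\kappa$ to (8). Hence, on this event and (12),

$$\theta_t\ge\sum_i\zeta_i-\sum_{i:\,X_i\cap B=\emptyset}\phi_{i,t}-4m\ge\frac{\sigma pN}2-5m\ge m.$$

Then $t^*\le t$. By (10), the trial stops by stage $\bar t=2t\le4A^2Lk$ with probability $1-O(1/A)$.

*Expansions through stage $\bar t$.* There are three contributions.

First, there are at most $2N$ pilot and main walks. By (3) and (7), those that avoid $B'$ together visit, in expectation, at most

$$6k+96N\min(\sigma,\varepsilon)pk=O\big(k+A^9k\min(\sigma,\varepsilon)/\sigma^2\big)$$

distinct states.

Second, the pilot walks that visit $B'$ cause at most $n_0\cdot2\varepsilon p\cdot\bar t=O(A^4\varepsilon\bar t/\sigma)$ expansions in expectation.

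Third, consider a main walk that visits $B'$. Let $J_i$ be the number of integers $1\le j<\bar t$ with $\xi_imF_{\bar t}(j)\le A$. As the stages advance, the pilot set grows and the discount function decreases. So the longest prefix of $X_i$ expanded at any stage up to $\bar t$ has at most $J_i$ distinct states outside $S_{\bar t}$. With $y=A\bar t/(mL)\le\bar t$,

$$\mathbb EJ_i\le\sum_{j=1}^{\bar t}\Big(\min\Big\{1,\frac yj\Big\}+\frac Am\sqrt{\frac{\bar t}j}\Big)\le y\Big(1+\log\frac{mL}A\Big)+\frac{2A\bar t}m=O\Big(\frac{A^2\bar t}m\Big).$$

The last bound uses $m\le17A^5/\Delta$, which gives $\log(mL/A)=O(AL)$. Since $J_i$ is independent of $X_i$, these walks contribute

$$N\cdot2\varepsilon p\cdot O(A^2\bar t/m)=O(A^6\varepsilon\bar t/\sigma).$$

The three contributions sum to $O(A^9k\rho_\sigma)$. Line 1 and the stage completions add $O(Ak)$ steps. By Markov's inequality, the total exceeds $A^{10}k\rho_\sigma$ with probability $O(1/A)$. ∎

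### Proof 5 (of Theorem 1)

Take $A_0\ge\max(2,6C)$. We have $\sum_{i,j}1/A_{ij}<2/A_0$. By Lemma 3, the probability that any trial ever returns an incorrect value is at most $1/3$. The same sum shows that Softwalk makes at most $\tau$ expansions by time $\tau$.

Fix a competitor with finite work $k$, and take $\sigma=2^i\Delta$ from Lemma 2. Let $j^*$ be the least $j$ for which trial $(i,j)$ meets the bound of Lemma 4. The trials are independent and $C/A_{ij}\le2^{-j}$, so $\Pr[j^*\ge j]\le2^{-j(j-1)/2}$. Softwalk stops by time $A_{ij^*}^{11}k\rho_\sigma$. Its work is therefore at most

$$\sum_{j\ge1}2^{-j(j-1)/2}A_{ij}^{11}k\rho_\sigma=O\big((i+1)^{22}k\rho_\sigma\big).$$

If $i=0$, the inequality $\min(\Delta,\varepsilon)\le2\varepsilon\Delta/\varepsilon'$ gives $\rho_\sigma=O(\rho)$. If $i\ge1$, then $\Delta\le\varepsilon'/2\le\varepsilon$, so $\rho_\sigma\le(2+\varepsilon L)/\sigma=O(2^{-i}\rho)$. In both cases the work is $O(\rho k)$. Take the infimum over competitors. ∎

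### Proof 6 (of Theorem 2)

On the instance with one edge of weight one, $\mathrm{OPT}_\varepsilon\le1$, while ALG has work at least $1/3$ by Lemma 1 applied with $\varepsilon'$. This gives ratio $1/3$ and settles the case $\Delta>1/100$, where $\rho=O(1)$. Assume $\Delta\le1/100$, and put $\eta=\min(\varepsilon,\Delta)$.

*Two random instances.* We will choose lengths $\ell_1<\dots<\ell_J$, weights $a_j>0$ and biases $0<\delta_j\le1/4$ such that

$$\eta\le a:=\sum_ja_j\le\tfrac14,\qquad \sum_ja_j\delta_j=2\Delta.$$

We will also choose an integer $n\ge\ell_J$. Define $a_\infty\in[0,1/6]$ by

$$(1-\varepsilon+\eta)(\tfrac12+a_\infty)=\tfrac12. \tag{13}$$

Let $U\equiv1$. The start has an edge of weight $(1-a)/2$ to the goal. It also has edges of weight $(a+a_\infty)/M$ into each of $M$ disjoint *lanes*, which are directed paths with unit edge weights. The weights leaving the start sum to less than one, so the instance is monotonic. States are named by their lane and position.

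Lanes are drawn independently. A lane has type $j$, with $\ell_j$ states, with probability $a_j/(a+a_\infty)$. Otherwise it is *deep* and has $n+1$ states. The last state of a lane has either a unit edge to the goal or no outgoing edge:

- Under $\mathcal D_0$, a type-$j$ lane reaches the goal with probability $1/2$, and no deep lane does.
- Under $\mathcal D_1$, a type-$j$ lane reaches the goal with probability $1/2+\delta_j$, and every deep lane does.

Let $M\to\infty$ with everything else fixed. Then $Z$ converges in probability to $1/2$ under $\mathcal D_0$, and to $1/2+a_\infty+2\Delta$ under $\mathcal D_1$. By (13),

$$(1-\varepsilon')(\tfrac12+a_\infty+2\Delta)\ge\tfrac12-\tfrac23(\Delta+\eta)+\tfrac32\Delta>\tfrac12. \tag{14}$$

*The competitor.* We claim that, with probability $1-o(1)$ over $I\sim\mathcal D_0$,

$$\mathrm{OPT}_\varepsilon(I)=O\Big(\eta^{-1}\sum_ja_j\ell_j\Big). \tag{15}$$

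Let $z=Z(I)$. Let $\tilde a$ and $\tilde a_\infty$ be the total entry weights of the non-deep and deep lanes of $I$. The competitor first checks $U(s_1)$ and the expansion of $s_1$ against $I$. It then picks $\lceil16\tilde a/\eta\rceil$ non-deep lanes of $I$, independently and uniformly, and checks each one in full. On any discrepancy it switches to exhaustive search. Otherwise it returns $z-\eta/8$.

Consider any monotonic input $I'$ that passes the first check. Let $f$ be the total entry weight of the non-deep lanes that contain a discrepancy. If $f\ge\eta/8$, the competitor misses all of them with probability at most $e^{-2}<1/3$. If $f<\eta/8$, admissibility gives

$$z-\eta/8\le Z(I')\le z+\tilde a_\infty+\eta/8.$$

By (13), $(1-\varepsilon)(\frac12+a_\infty+\eta/8)\le\frac12-3\eta/8$. So the output is correct whenever $z$ and $\tilde a_\infty$ are close enough to their limits. For such $I$ the competitor is an $\varepsilon$-estimator. Its work on $I$ gives (15) by the law of large numbers.

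*The information available to ALG.* Stop ALG if it attempts more than $n$ expansions. It then never sees the end of a deep lane. Let $P_0$ and $P_1$ be the laws of its transcript, including its random choices, under the two distributions. Let $n_j$ count the type-$j$ lanes whose last state it expands. Only the outcomes at these states have different conditional laws. The divergence of Bernoulli$(\frac12)$ from Bernoulli$(\frac12+\delta_j)$ is at most $4\delta_j^2$, so the chain rule gives

$$\mathrm{KL}(P_0\|P_1)\le4\sum_j\delta_j^2\,\mathbb E_0n_j. \tag{16}$$

Suppose this is at most $1/10$. We show that, for large $M$, ALG has work greater than $n/100$ on some instance satisfying (15). Assume otherwise, and fix a threshold strictly between $1/2$ and the left side of (14). Consider the event that ALG halts within $n$ expansions with an output below the threshold. By Markov's inequality, its probability is at least $2/3-1/100-o(1)$ under $P_0$. Under $P_1$ it is at most $1/3+o(1)$. Pinsker's inequality bounds the difference by $\sqrt{1/20}<0.23$, a contradiction.

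*One length scale.* Take $J=1$, $\ell_1=1$, $a_1=1/4$, $\delta_1=8\Delta$ and $n=\lfloor1/(2560\Delta^2)\rfloor$. Then (16) is at most $256\Delta^2n\le1/10$, and (15) is $O(1/\eta)$. Since $\eta\ge\varepsilon\Delta/\varepsilon'$, the ratio is

$$\Omega(\eta/\Delta^2)=\Omega\big(\varepsilon/(\varepsilon'\Delta)\big). \tag{17}$$

*Many length scales.* Suppose $\varepsilon\ge64\Delta$. Then $\eta=\Delta$ and $a_\infty\ge\varepsilon/4$. Take

$$J=\Big\lfloor\log_2\frac\varepsilon{8\Delta}\Big\rfloor,\quad \ell_j=2^j,\quad a_j=\varepsilon2^{-j},\quad \delta_j=\frac{2\Delta}{Ja_j},\quad n=\Big\lfloor\frac{J^2\varepsilon^2}{1280\Delta^2}\Big\rfloor.$$

These satisfy the requirements above, since $J\ge3$ and $a_j\ge8\Delta$.

Let $n_j'$ count the deep lanes whose $\ell_j$th state is expanded. Just before the $\ell_j$th state of a lane is first expanded, the conditional odds of type $j$ against deep are $a_j:a_\infty$. Hence

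$$\mathbb E_0n_j'=\frac{a_\infty}{a_j}\,\mathbb E_0n_j\ge2^{j-2}\,\mathbb E_0n_j.$$

A deep lane explored to depth $y$ satisfies $\sum_{j:\,2^j\le y}2^{j-1}\le y$. Therefore $\sum_j2^{j-1}n_j'\le n$, and so $\sum_j4^j\,\mathbb E_0n_j\le8n$. It follows that (16) is at most $128\Delta^2n/(J\varepsilon)^2\le1/10$. Now (15) is $O(J\varepsilon/\Delta)$, so the ratio is

$$\Omega(J\varepsilon/\Delta)=\Omega\Big(\frac\varepsilon\Delta\log\Big(1+\frac\varepsilon\Delta\Big)\Big). \tag{18}$$

If $\varepsilon<64\Delta$, the last expression is $O(1)$, and the one-edge instance already gives this bound.

Finally, $\log(1/\Delta)\le\log(1+\varepsilon/\Delta)+1/\varepsilon'$. So the largest of the ratios $1/3$, (17) and (18) is $\Omega(\rho)$. ∎

### Proof 7 (of Proposition 1)

Take a complete binary tree of depth $n$ with edge weights $1/2$, a unit edge from each leaf to the goal, and $U\equiv1$. Then $Z=1$.

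Suppose an execution expands only a fraction $f<1-\varepsilon'$ of the leaves. It is unchanged if the goal edges of the other leaves are given tiny weights, which makes $Z<1-\varepsilon'$. No output is correct for both instances. There are finitely many sets of leaves, so an error-free estimator halts in this way with probability zero.

A competitor checks $U(s_1)=1$ and then checks $\lceil2/\varepsilon\rceil$ random root-to-goal paths against the tree. It returns $1-\varepsilon$ if everything agrees, and searches exhaustively otherwise. Since $Z\le U(s_1)=1$, this output is wrong only if $Z<1-\varepsilon$. In that case more than an $\varepsilon$ fraction of the paths disagree, and the competitor misses them with probability at most $e^{-2}$. Thus $\mathrm{OPT}_\varepsilon=O(n/\varepsilon)$, and Theorem 1 gives the claim. ∎

### Proof 8 (of Proposition 2)

Take a complete binary tree of depth $n$ with unit weights and $U\equiv1$. One special leaf has a unit edge to the goal, and the other leaves have no outgoing edges. The heuristic is admissible.

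A competitor checks $U(s_1)=1$ and the path through the special leaf, and searches exhaustively on any discrepancy. This establishes $1\le Z\le U(s_1)=1$ with $n+1$ expansions.

Suppose an $\varepsilon'$-estimator has work at most $k<\infty$ for every position of the special leaf. Halving the weight of the goal edge gives a disjoint interval of correct outputs. As in Proof 1, the estimator must therefore expand the special leaf with probability at least $1/3$. By Markov's inequality, it does so within $6k$ expansions with probability at least $1/6$. For a uniformly random special leaf, this probability is at most $6k/2^n$. Hence $k\ge2^n/36$. ∎
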